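# Temporal Forgetting Implies Spatial Mixing and Nearly Linear-Cost Filtering on Chains with Bounded Interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study filtering when the hidden state has $d$ coordinates arranged on a line or ring, with bounded finite-range interactions of arbitrary strength. Our only mixing assumption concerns time. Given the data, the trajectory of any set of coordinates must forget the initial state at an exponential rate that does not depend on $d$, uniformly over initial and terminal conditions. We prove that this assumption is equivalent to exponential decay of correlations in both space and time. It follows that an online algorithm samples the full $d$-dimensional filter within total variation distance $\delta$, at expected cost $\mathcal O(d\log^2(d/\delta))$ per time step, uniformly in time. The likelihood of $n$ observations is estimated with relative mean square error $\mathcal O(n/N)$ at expected cost $\mathcal O(nNd^2\log^3(Nd))$, for $N$ at least a constant multiple of $n$. Up to logarithms, this is the cost that Beskos, Crisan, Jasra, Kamatani and Zhou obtained for two special models. In two space dimensions, temporal forgetting does not imply spatial mixing.

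## 1 Introduction

This article concerns filtering and likelihood evaluation for state-space models with many hidden coordinates. The signal $\{X_n\}_{n\ge0}$ is a Markov chain on $E^d$, where $E$ is a standard Borel space. It starts from a known $x_0$ and has transition kernel $f$. The observations $\{Y_n\}_{n\ge1}$ have conditional density $g$, so that
$$p(dx_{1:n},y_{1:n})=\prod_{k=1}^n g(x_k,y_k)f(x_{k-1},dx_k).$$
We wish to approximate the filter $\pi_n$, which is the law of $X_n$ given $y_{1:n}$, and the normalizing constant $p(y_{1:n})$.

Standard particle filters can require a number of samples exponential in $d$ [3]. Beskos, Crisan, Jasra, Kamatani and Zhou [2] asked for an algorithm that

1. converges to the true filter as the computational effort grows,
2. has a cost per time step that does not grow with $n$,
3. provably has sub-exponential cost in $d$.

Their space-time particle filter treats the coordinate index as a second time axis. They proved stability at cost $\mathcal O(nNd^2)$ for an i.i.d. model, and for a model in which consecutive times communicate through a single coordinate. They expected this cost to be optimistic, and conjectured a polynomial cost in general.

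Their idea raises a structural question. Sequential methods work along time because the filter forgets its past. To work along space, they need the model to forget in that direction too. When every coordinate depends on its own past, the object carried along space is a trajectory, of length $h$ say, and the elementary bound on its correlation length is exponential in $h$. Must a model that forgets in time also forget in space? For dynamics with independent local updates and no observations, this follows from the finite speed of propagation. Conditioning on data destroys that argument. Rebeschini and van Handel [18, Section 6.4] left open whether a stable filter can fail to be spatially mixing.

To our knowledge, existing guarantees for general local interactions either assume spatial mixing or derive it from a smallness condition. The block particle filter has dimension-free local error bounds under weak interactions [16, 17], with a bias caused by blocking; see [14, 13] for later developments. The analysis of the lagged particle filter [19] allows interactions among only a fixed number of coordinates. For planar Markov random fields, Martinelli, Olivieri and Schonmann [12] showed that weak mixing implies strong mixing on squares; see also [21, 15], and [1] for a sampling algorithm. Those results start from decay in all directions.

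We show that, on a one-dimensional lattice with bounded interactions, decay in the time direction is enough. Our hypothesis, (A2) below, asks that the conditioned signal forget its initial state locally and exponentially fast, whether or not its terminal state is prescribed. It makes no reference to distances between coordinates. Under this hypothesis we prove the following.

* Correlations decay exponentially in space and time, with constants independent of $d$ and $n$. Conversely, such decay implies (A2) (Theorem 3.1).
* An algorithm with properties 1–3 samples the whole filter at nearly linear cost in $d$ (Theorem 3.2).
* The cost obtained in [2] for the normalizing constant is attained, up to logarithms, throughout this class (Theorem 3.3).

No smallness, monotonicity or translation invariance is assumed. In two space dimensions the first statement is false (Proposition 4.2). This answers the question of [18] for our uniform, exponential form of stability.

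The key step is Lemma A.1. Temporal forgetting gives a Poincaré inequality for the *marginal* law of one coordinate's trajectory. That inequality prevents any function of the trajectory from being copied too faithfully to the neighbouring coordinate. The spatial correlation length of a window of $h$ times therefore drops from exponential to polynomial in $h$. Using this bound at two scales makes a block Gibbs sampler contract.

Several tools are borrowed. The Poincaré inequality uses the martingale method of Lu and Yau [10]; see [5] for a related argument. The contraction is a condition of Dobrushin–Shlosman type [6], checked by path coupling [4]. The passage from contraction to spatial mixing is standard [7]. Filtering by Gibbs updates of the recent past appears in [11].

The results have three limitations. Our algorithm differs from that of [2], and we do not prove their conjecture for the original algorithm. Assumption (A2) asks for more than stability of the filtering marginal alone. Finally, our constants are very large, so the results concern rates rather than practical running times.

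Section 2 describes the algorithm and Section 3 states the results. Section 4 gives examples and the counterexample, and Section 5 lists open questions. The longer proofs are in the Appendix.

## 2 The Space-Time Sweep Filter

### 2.1 Model and Target Laws

The data record is fixed throughout. A *site* is a pair $(k,j)$ of a time and a coordinate. Sites with the same time form a *row*, and sites with the same coordinate form a *column*. Distances are in the maximum norm. We write $[d]=\{1,\dots,d\}$, and $\|\mu-\nu\|_B$ for the largest difference between the probabilities of an event determined by the sites in $B$.

**(A1)** There is $\beta>0$ such that, for all $k\ge1$,
$$g(x_k,y_k)f(x_{k-1},dx_k)=a_k\prod_{j=1}^d\alpha_{k,j}\big(x_{k-1}(j-1:j),\,x_k(j-1:j)\big)\,\lambda_{k,j}(dx_k(j)).$$
Here $a_k>0$ is a constant, each $\lambda_{k,j}$ is a probability measure on $E$, and the factors are measurable with $e^{-\beta}\le\alpha_{k,j}\le1$. The factor $\alpha_{k,1}$ involves only the first column.

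For $0\le m<n$ and $x,z\in E^d$, define a probability measure on configurations of the *slab* $S=(m,n]\times[d]$ by
$$Q^{x,z}_{m,n}(dx_{m+1:n})=\frac1{Z_{m,n}(x,z)}\prod_{k=m+1}^{n+1}\prod_{j=1}^d\alpha_{k,j}\ \prod_{(k,j)\in S}\lambda_{k,j}(dx_k(j)),$$
where $x_m=x$ and $x_{n+1}=z$. We also allow $z=\varnothing$, which means that the factors with $k=n+1$ are omitted. Thus $Q^{x,\varnothing}_{m,n}$ is the smoothing law started from $X_m=x$, and $Q^{x,z}_{m,n}$ is the corresponding bridge to $z$. We call these measures *slab laws*.

For $0\le i\le d$, let $\nu_{n,i}$ be obtained from $Q^{x_0,\varnothing}_{0,n}$ by replacing $\alpha_{n,j}$ with $1$ for $j>i$ and renormalizing. As in [2], these laws introduce the factors of time $n$ one at a time. The last row of $\nu_{n,d}$ has law $\pi_n$. A *target law* is either a slab law or one of the $\nu_{n,i}$.

### 2.2 Time-Step $n$

Fix integers $2\le H\le W$. Let $\mu$ be a target law on $S=(m,n]\times[d]$. A *sweep* changes a configuration as follows.

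1. Draw independent uniform offsets $p_1\in\{0,\dots,H-1\}$ and $p_2\in\{0,\dots,W-1\}$.
2. Freeze every row $k<n$ with $k\equiv p_1\pmod H$, and every column $j\equiv p_2\pmod W$. The remaining sites form rectangles, called *cells*, with at most $H$ rows and $W-1$ columns. No factor meets two cells.
3. Independently redraw each cell from its conditional law under $\mu$. To do so, propose from the product of the $\lambda_{k,j}$, accept with probability equal to the product of the factors meeting the cell, and repeat until acceptance.

The Markov kernel $\mathsf K$ of a sweep leaves $\mu$ invariant.

Let $B\subset S$ and $\delta\in(0,1/2]$. A *draw on $B$ with accuracy $\delta$* consists of the values on $B$ after $t$ sweeps from an arbitrary fixed configuration. Here $t$ is the least positive integer with
$$|B|(2Wt+1)^2\,2^{-t}\le\delta. \tag{1}$$
The offsets are generated in advance, and only the cells that can affect the final values on $B$ are updated. These lie within $Ht$ rows and $Wt$ columns of $B$.

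At time $n$ the algorithm makes $N$ independent draws $X_n^1,\dots,X_n^N$, with $\mu=\nu_{n,d}$ and $B=\{n\}\times[d]$. It estimates $\pi_n(\varphi)$ by $N^{-1}\sum_i\varphi(X^i_n)$.

### 2.3 The Normalizing Constant

Adding the factors one at a time gives
$$p(y_{1:n})=\prod_{k=1}^n a_k\prod_{j=1}^d\nu_{k,j-1}(\alpha_{k,j}). \tag{2}$$
Let $M=Nd$. We estimate each $\nu_{k,j-1}(\alpha_{k,j})$ by an average over $M$ draws with accuracy $1/M$. The set $B$ consists of the at most four sites of the slab on which $\alpha_{k,j}$ depends. All draws are independent. Substituting the averages into (2) defines $p^N(y_{1:n})$. This is the usual product estimator, as in [9].

### 2.4 Remarks

Interactions of any fixed finite range reduce to (A1) by grouping consecutive coordinates. A ring reduces to a line by grouping $j$ with $d+1-j$. A likelihood factor that involves a single site can be absorbed into $\lambda_{k,j}$, so it need not be bounded above or below.

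We count one unit of cost for sampling from a $\lambda_{k,j}$, evaluating an $\alpha_{k,j}$, or generating a uniform variable. For Section 2.3 we assume that the $a_k$ are known.

## 3 Theoretical Results

### 3.1 Forgetting in Time

**(A2)** There are $C\ge1$ and $\gamma>0$ such that, for all $0\le m<k\le n$, all $x,x'\in E^d$, all $z\in E^d\cup\{\varnothing\}$ and all sets $B=[k,n]\times J$ with $J\subset[d]$,
$$\|Q^{x,z}_{m,n}-Q^{x',z}_{m,n}\|_B\le C\,|B|\,e^{-\gamma(k-m)}.$$

From now on $c$ denotes a finite constant that depends only on $(\beta,C,\gamma)$ and may change from line to line. In particular, it does not depend on $d$ or $n$.

**Remark 3.1.** The case $k=n$, $z=\varnothing$ is local filter stability of the kind proved in [16]. Assumption (A2) extends it to trajectories, in the spirit of the local ergodicity of [20], and to a prescribed terminal state. Prescribing that state amounts to making the last observation noiseless. For each fixed $d$, (A2) follows from (A1) by Doeblin's condition. The assumption has content when $C$ and $\gamma$ do not deteriorate with $d$.

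### 3.2 Forgetting in Space

The following is our main result. It is proved in Appendix C, using Appendices A and B.

**Theorem 3.1.** *Assume (A1). Then (A2) holds if and only if there are $C'<\infty$ and $\kappa>0$ such that*
$$\|Q(\,\cdot\mid X_A=w)-Q\|_B\le C'|B|\,e^{-\kappa\,\mathrm{dist}(A,B)} \tag{3}$$
*for every slab law $Q$, all nonempty subsets $A,B$ of its slab and all $w\in E^A$. In each direction, the new constants depend only on $\beta$ and the given ones.*

Taking $A$ and $B$ in the last row shows that the filter has exponential spatial decay of correlations, uniformly in $n$ and $d$. Without any assumption on bridges we still obtain a stretched-exponential rate, as proved in Appendix A.

**Proposition 3.1.** *Assume (A1), and assume (A2) only for $z=\varnothing$. Let $\theta=(2+16\beta/\gamma)^{-1}$. For every $n$, every interval $J\subset[d]$, every $J'\subset[d]$ at distance at least $s\ge1$ from $J$, and every $w\in E^{J'}$,*
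$$\|\pi_n(\,\cdot\mid X_n(J')=w)-\pi_n\|_J\le c\,|J|\exp(-s^\theta/c).$$

**Remark 3.2.** The proofs never use the normalization of $f$. Theorem 3.1 is therefore a statement about inhomogeneous planar Markov random fields with bounded finite-range interactions: decay in one lattice direction, in the sense of (A2), implies decay in every direction.

### 3.3 Stability of the Algorithm in High Dimensions

For a bounded measurable function $\varphi$ of the configuration, let $L(\varphi)$ be the supremum of $|\varphi(w)-\varphi(w')|$ over pairs that differ at one site. The next result is proved in Appendix B.

**Proposition 3.2.** *Assume (A1–2). There are integers $2\le H\le W$, depending only on $(\beta,C,\gamma)$, such that $L(\mathsf K\varphi)\le\frac12L(\varphi)$ for every target law and every bounded measurable $\varphi$.*

We use these values of $H$ and $W$ in the algorithm. Suppose that $\varphi$ takes values in $[0,1]$ and depends only on the sites in $B$. Then $\mathsf K^t\varphi$ depends only on sites within distance $Wt$ of $B$. Changing those sites one at a time gives
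$$\operatorname{osc}(\mathsf K^t\varphi)\le|B|(2Wt+1)^2\,2^{-t}, \tag{4}$$
where $\operatorname{osc}$ is the supremum minus the infimum.

**Theorem 3.2.** *Assume (A1–2). For all $d,n,N\ge1$ and $\delta\in(0,1/2]$, the law of each $X^i_n$ is within $\delta$ of $\pi_n$ in total variation on $E^d$. For bounded measurable $\varphi:E^d\to\mathbb R$,*
$$\mathbb E\Big[\Big(\frac1N\sum_{i=1}^N\varphi(X_n^i)-\pi_n(\varphi)\Big)^2\Big]\le\|\varphi\|_\infty^2\Big(\frac1N+4\delta^2\Big).$$
*Time-step $n$ has expected cost at most $cNd\log^2(d/\delta)$ and uses only the last $c\log(d/\delta)$ observations.*

*Proof.* For a function $\varphi$ of the last row with values in $[0,1]$, invariance gives $\mu(\varphi)=\mu(\mathsf K^t\varphi)$. Hence $|\mathsf K^t\varphi(w)-\mu(\varphi)|\le\delta$ for every starting configuration $w$, by (1) and (4). This is the total variation bound. The mean square bound is the sum of the variance and the squared bias.

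By (1), $t\le c\log(d/\delta)$. Each of the $t$ sweeps updates cells only in the last $Ht$ rows, and there are at most $dHt$ such cells. At most $4HW$ factors meet a cell, so the expected number of proposals per cell is at most $e^{4\beta HW}$. ∎

**Remark 3.3.** For $N\ge4$, the choice $\delta=N^{-1/2}$ gives the Monte Carlo rate for every bounded function of the whole state, uniformly in time. The cost per step is $\mathcal O(Nd\log^2(Nd))$. Writing down $N$ states already takes $Nd$ operations. A single coordinate can be sampled at expected cost $\mathcal O(\log^3(1/\delta))$, independently of $d$.

**Theorem 3.3.** *Assume (A1–2). For all $d,n\ge1$ and $N\ge3e^{2\beta}n$,*
$$\mathbb E\Big[\Big(\frac{p^N(y_{1:n})}{p(y_{1:n})}-1\Big)^2\Big]\le\frac{8e^{2\beta}n}{N}.$$
*The total expected cost is at most $cnNd^2\log^3(Nd)$.*

*Proof.* Let $\varepsilon=e^{2\beta}/M$. Let $V_{k,j}$ be the estimate of $\nu_{k,j-1}(\alpha_{k,j})$ divided by its true value, which is at least $e^{-\beta}$. By (1) and (4), $|\mathbb EV_{k,j}-1|\le\varepsilon$. Also $\operatorname{Var}V_{k,j}\le\varepsilon$, so
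$$\mathbb EV_{k,j}^2\le(1+\varepsilon)^2+\varepsilon\le e^{3\varepsilon}.$$
The $nd$ variables $V_{k,j}$ are independent, and $nd\varepsilon\le1/3$. Therefore
$$\mathbb E\Big[\Big(\prod_{k,j}V_{k,j}-1\Big)^2\Big]\le e^{3nd\varepsilon}-2(1-nd\varepsilon)+1\le8nd\varepsilon .$$
There are $ndM$ draws. Each uses $t\le c\log M$ sweeps of at most $ct^2$ sites. ∎

**Remark 3.4.** Unlike the estimator of [2], $p^N$ need not be unbiased. The bound above includes its bias and is non-asymptotic.

## 4 Examples

### 4.1 Models Satisfying the Assumptions

Our method also shows that temporal forgetting survives small perturbations, with a tolerance that does not shrink with $d$. The proof is in Appendix C.

**Proposition 4.1.** *Assume (A1–2). There is $\varepsilon>0$, depending only on $(\beta,C,\gamma)$, with the following property. Replace each $\alpha_{k,j}$ by a function $\alpha'_{k,j}$ of the same sites with $|\log(\alpha'_{k,j}/\alpha_{k,j})|\le\varepsilon$. Then the new model satisfies (A2), with constants depending only on $(\beta,C,\gamma)$.*

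Two base cases hold for any $\beta$ and any $\lambda_{k,j}$. If $\alpha_{k,j}$ involves only column $j$, the coordinates are independent, and Doeblin's condition gives (A2) with $C=1$ and $e^{-\gamma}=1-e^{-4\beta}$. If $\alpha_{k,j}$ involves only row $k$, the left side of (A2) vanishes. Proposition 4.1 then covers slowly mixing coordinates with weak spatial coupling, and strong spatial coupling with weak temporal dependence.

These examples are only illustrations. By Theorem 3.1, our class contains every model satisfying (A1) and (3), however far it is from either base case.

### 4.2 A Counterexample in Two Space Dimensions

**Proposition 4.2.** *On the grids $\{1,\dots,L\}^2$ there are finite-state models with single-site observations and nearest-neighbour transition factors, bounded below uniformly in $L$, with the following properties. For every data record and terminal condition, the conditional law of $X_{m+2:n}$ does not depend on $X_m$. Yet for one data record, at every time $n\ge2$, certain $\pm1$-valued components at any two sites have filter covariance at least $1/8$.*

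*Proof.* We adapt the noisy-product observations of [18]. The state consists of signs $A_k(v)$ and $D_k(v)$ at the vertices and $B_k(e)$ on the edges. Each edge is assigned to one of its endpoints. Given $X_{k-1}$, these signs are independent, and

* $A_k(v)$ is uniform,
* $B_k(\{v,v'\})=A_{k-1}(v)A_{k-1}(v')$ with probability $1-p$,
* $D_k(v)=A_{k-1}(v)$ with probability $3/4$.

We observe $Y_k=B_k$. Given the data and the boundary states, the triples $(A_{k-1},B_k,D_k)$ are independent over $k$. This proves the first property.

If every observation is $+1$, then $A_{n-1}$ is a free-boundary Ising model at inverse temperature $\frac12\log((1-p)/p)$. For small fixed $p$, Peierls' argument (see [8]) gives $\mathbb E[A_{n-1}(v)A_{n-1}(v')\mid y_{1:n}]\ge1/2$ for all $L,v,v'$. The $D_n(v)$ have conditional mean zero by symmetry. For $v\ne v'$, their conditional covariance is one quarter of this expectation. ∎

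## 5 Summary

For bounded local interactions on a line, uniform exponential forgetting in time is equivalent to exponential decay of correlations in space-time. It is also enough for consistent online filtering at nearly linear cost.

We do not know whether bridges can be dropped from (A2) in Theorems 3.1–3.3, as they can in Proposition 3.1. Nor do we know whether stability of the filtering marginal alone is enough. It would also be useful to treat unbounded interactions, and forgetting that holds only on average over the data.

## A The Chain of Columns

Let $\mu$ be a target law and $\Lambda$ a subset of its slab. A *boundary condition* $w$ for $\Lambda$ assigns values to all other sites that occur in the factors, including the initial and terminal rows. We write $\mu^w_\Lambda$ for the law whose density with respect to $\bigotimes_{v\in\Lambda}\lambda_v$ is proportional to the product of the factors meeting $\Lambda$. Conditional laws are always given by such formulas, so they are defined for every value of the conditioning variables.

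A site belongs to at most four factors. This gives the following property.

> **(FE)** The conditional law of any $p$ sites, given any set of other sites, has a density in $[e^{-4\beta p},e^{4\beta p}]$ with respect to the product of their $\lambda_v$.

Indeed, this is immediate when all other sites are given, and the general case follows by averaging.

Under a slab law $Q^{x,z}_{m,n}$, the columns $U_j=X_{m+1:n}(j)$ form a Markov chain in $j$. Their joint density is proportional to $\prod_jF_j(U_{j-1},U_j)$, where $F_j=\prod_k\alpha_{k,j}$. For $a<b$ set
$$T_{a,b}(u_a,u_b)=\int\prod_{j=a+1}^bF_j(u_{j-1},u_j)\prod_{a<j<b}\ \prod_{k=m+1}^n\lambda_{k,j}(du_j(k)).$$
For integers $h\ge1$ define
$$\Gamma_h=4h\,e^{8\beta}(16Ch^2)^{8\beta/\gamma},\qquad s(h)=2+\lceil2(8\beta+\gamma)h\Gamma_h\rceil,\qquad r(h)=2s(h)+1.$$
These functions are nondecreasing, and
$$r(h)\le c\,h^{2+16\beta/\gamma}. \tag{5}$$

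**Lemma A.1.** *Assume (A1–2). Consider a slab law $Q^{x,z}_{m,n}$ with $n-m\le h$. If $b-a\ge s(h)$, there are positive functions $\phi,\chi$ such that*
$$T_{a,b}(u,u')=\phi(u)\chi(u')q(u,u'),\qquad\sup_{u,u'}|q(u,u')-1|\le e^{-\gamma h}.$$
*Assumption (A2) is needed only for the given $n$ and $z$.*

*Proof.* All expectations are under $Q^{x,z}_{m,n}$. Let $h'=n-m$ and
$$\ell=\lceil\gamma^{-1}\log(16Ch^2)\rceil,\qquad\eta=Che^{-\gamma\ell}\le\frac1{16h}.$$

*Step 1: a Poincaré inequality for one column.* Fix $j$, and write $\xi_i=X_{m+i}(j)$ for $1\le i\le h'$. Let $\varphi$ be a square-integrable function of $U_j=\xi_{1:h'}$. Define
$$\Delta_i\varphi=\mathbb E[\varphi\mid\xi_{1:i}]-\mathbb E[\varphi\mid\xi_{1:i-1}],\qquad\mathcal G_i=\sigma(\xi_{1:i-1},\,\xi_{i+\ell:h'}),\qquad\varphi_i=\mathbb E[\varphi\mid\mathcal G_i].$$
Empty ranges of indices are omitted. We claim that
$$\mathbb E[(\Delta_i\varphi_i)^2]\le4\eta\operatorname{Var}\varphi. \tag{6}$$

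If $i+\ell>h'$, the left side is zero. Otherwise fix $\xi_{1:i-1}$. Let $P_e$ be the conditional law of $\xi_{i+\ell:h'}$ given also $\xi_i=e$, and let $\bar P$ be its average over the conditional law of $\xi_i$. By the Markov property in time, both are mixtures over $x'$ of the law of $X_{m+i+\ell:n}(j)$ under $Q^{x',z}_{m+i,n}$. By (A2), they differ by at most $\eta$ in total variation.

Regard $\psi=\varphi_i-\bar P(\varphi_i)$ as a function of $\xi_{i+\ell:h'}$. On the event $\xi_i=e$, the Cauchy–Schwarz inequality gives
$$(\Delta_i\varphi_i)^2=\big((P_e-\bar P)(\psi)\big)^2\le|P_e-\bar P|(1)\;|P_e-\bar P|(\psi^2)\le2\eta\,(P_e+\bar P)(\psi^2).$$
Averaging over $e$ gives the bound $4\eta\bar P(\psi^2)$. Averaging next over $\xi_{1:i-1}$ gives at most $4\eta\operatorname{Var}\varphi_i\le4\eta\operatorname{Var}\varphi$. This proves (6).

The $\Delta_i$ are mutually orthogonal projections. Therefore
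$$\operatorname{Var}\varphi=\sum_i\mathbb E[(\Delta_i\varphi)^2]\le2\sum_i\mathbb E[(\varphi-\varphi_i)^2]+8h\eta\operatorname{Var}\varphi .$$
Since $8h\eta\le1/2$, we obtain
$$\operatorname{Var}\varphi\le4\sum_{i=1}^{h'}\mathbb E\operatorname{Var}(\varphi\mid\mathcal G_i). \tag{7}$$

*Step 2: correlation between neighbouring columns.* Suppose $j<d$. Given $\mathcal G_i$, the function $\varphi$ depends on at most $\ell$ undetermined sites. By (FE), their conditional density is at most $e^{4\beta\ell}$ given $\mathcal G_i$, and at least $e^{-4\beta\ell}$ given $\mathcal G_i$ and $U_{j+1}$. A variance is the least mean square distance to a constant, so
$$\operatorname{Var}(\varphi\mid\mathcal G_i)\le e^{8\beta\ell}\operatorname{Var}(\varphi\mid\mathcal G_i,U_{j+1}).$$
Take expectations, and use the fact that removing conditioning increases the expected conditional variance. Since $4he^{8\beta\ell}\le\Gamma_h$, (7) gives $\operatorname{Var}\varphi\le\Gamma_h\,\mathbb E\operatorname{Var}(\varphi\mid U_{j+1})$. Equivalently,
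$$\operatorname{Var}\big(\mathbb E[\varphi(U_j)\mid U_{j+1}]\big)\le(1-1/\Gamma_h)\operatorname{Var}\varphi(U_j).$$
The columns form a Markov chain, so this can be iterated. For $j\le j'$ and square-integrable $\varphi,\varphi'$,
$$|\operatorname{Cov}(\varphi(U_j),\varphi'(U_{j'}))|\le e^{-(j'-j)/(2\Gamma_h)}\sqrt{\operatorname{Var}\varphi\,\operatorname{Var}\varphi'}. \tag{8}$$

*Step 3: a uniform bound.* Let $q_{a,b}$ be the joint density of $(U_a,U_b)$ divided by the product of its marginal densities. The joint density is $T_{a,b}(u,u')$ times a positive function of $u$ and a positive function of $u'$. Hence $T_{a,b}=\phi\,\chi\,q_{a,b}$ for suitable $\phi,\chi$. By the Markov property,
$$q_{a,b}(u,u')=\mathbb E\big[q_{a,a+1}(u,U_{a+1})\,q_{b-1,b}(U_{b-1},u')\big].$$
Each of the two random variables has mean one and, by (FE), lies in $[0,e^{8\beta h}]$. Each therefore has variance at most $e^{8\beta h}$. By (8) and the definition of $s(h)$,
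$$|q_{a,b}(u,u')-1|\le e^{8\beta h}e^{-(b-a-2)/(2\Gamma_h)}\le e^{-\gamma h}.\qquad∎$$

**Lemma A.2.** *Assume (A1–2). Let $\mu$ be a target law, $D$ a rectangle in its slab with at most $h$ rows, and $I\subset[d]$ an interval. Suppose that two boundary conditions $w,w'$ for $D$ agree in all columns within distance $2s(h)$ of $I$. Then $\mu_D^w$ and $\mu_D^{w'}$ differ by at most $4e^{-\gamma h}$ in total variation on the sites of $D$ in the columns $I$.*

*Proof.* Write $s=s(h)$ and $\varepsilon=e^{-\gamma h}$. We change the boundary condition on one side of $I$ at a time, and prove the bound $2\varepsilon$ for each change. The two sides are symmetric. So let $j=\max I$, and suppose that $w,w'$ differ only in columns beyond $j+2s$.

There is nothing to prove unless $D$ meets both the columns $I$ and column $j+2s$. In that case it meets all the columns $j,\dots,j+2s$. The $2s$ functions $F_{j+1},\dots,F_{j+2s}$, formed from the factors meeting $D$, are the same for $w$ and $w'$.

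If $\mu$ is a slab law, these functions belong to a slab law with the same rows as $D$. If $\mu=\nu_{n,i}$, this is true of those with index at most $i$. Those with larger index belong to a possibly different slab law of height at most $h$, or are identically one. Indeed, deleting the factors of time $n$ leaves a slab that ends at time $n-1$ with terminal condition $\varnothing$.

In every case, some $s$ consecutive functions are of the same kind. Thus there are $a,b\in[j,j+2s]$ with $b-a=s$ for which $T_{a,b}$ has the form given in Lemma A.1.

Condition on the value $u'$ of column $b$ of $D$. The part of $D$ in columns up to $a$ then has density proportional to $q(U_a,u')$ with respect to a probability measure $\rho$. This measure depends neither on $u'$ nor on the choice between $w$ and $w'$. The normalized density is at least $(1-\varepsilon)/(1+\varepsilon)\ge1-2\varepsilon$. After averaging over $u'$, both laws dominate $(1-2\varepsilon)\rho$, so they differ by at most $2\varepsilon$. ∎

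*Proof of Proposition 3.1.* Let $h$ be the largest integer with $2s(h)<s$. If there is none, the claim holds by taking $c$ large. Otherwise $h\ge s^\theta/c$, by (5).

Set $m=\max(n-h,0)$ and $\mu=\nu_{n,d}$. Let $D$ consist of the sites in rows $(m,n]$ whose columns lie within distance $2s(h)$ of $J$. On $\{n\}\times J$, both laws in the statement are mixtures of measures $\mu_D^{w'}$.

By Lemma A.2, each such measure is within $4e^{-\gamma h}$ of $Q^{x,\varnothing}_{m,n}$ on $\{n\}\times J$, where $x$ is row $m$ of $w'$. Since $D$ reaches row $n$, this uses Lemma A.1 only with $z=\varnothing$. If $m>0$, these slab laws differ on $\{n\}\times J$ by at most $C|J|e^{-\gamma h}$ as $x$ varies. If $m=0$, then $x=x_0$ is fixed. The total is at most $(8+C|J|)e^{-\gamma h}$. ∎

## B Proof of Proposition 3.2

We assume (A1–2) throughout this appendix. The constants $c$ do not depend on the integers $H,W,\ell$, which are chosen at the end. The first lemma shows that influence also decays backwards in time.

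**Lemma B.1.** *Let $x,x'\in E^d$ differ only at coordinate $j$, and let $\ell\ge1$. The function $G(z)=Z_{m,m+\ell}(x',z)/Z_{m,m+\ell}(x,z)$ on $E^d$ satisfies $\operatorname{osc}G\le c\,r(\ell)e^{-\gamma\ell}$.*

*Proof.* We omit the subscripts $m,m+\ell$. We have $G(z)=Q^{x,z}(\omega)$, where $\omega$ is the ratio of the factors altered by changing $x$ to $x'$. It takes values in $[e^{-4\beta},e^{4\beta}]$ and depends only on $X_{m+1}(j-1:j+1)$.

Suppose first that $z,z'$ differ at one coordinate. Let $\omega'$ be the ratio of the factors altered by changing $z$ to $z'$. It has the same bounds and depends on at most three sites of row $m+\ell$. Now
$$\frac{G(z')}{G(z)}=\frac{Z(x',z')/Z(x',z)}{Z(x,z')/Z(x,z)}=\frac{Q^{x',z}(\omega')}{Q^{x,z}(\omega')}.$$
By (A2), it follows that $|G(z')-G(z)|\le ce^{-\gamma\ell}$.

For arbitrary $z,z'$, change the coordinates within distance $r(\ell)$ of $j$ one at a time. This changes $G$ by at most $c\,r(\ell)e^{-\gamma\ell}$. Then change all remaining coordinates at once. By Lemma A.2, with $D$ the whole slab and $I=[j-1,j+1]\cap[d]$, this changes $Q^{x,z}(\omega)$ by at most $ce^{-\gamma\ell}$. ∎

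For two laws on the configurations of a cell, let $\mathcal W$ be the infimum over couplings of the expected number of sites at which the two configurations differ.

**Lemma B.2.** *Fix a target law $\mu$, the offsets of a sweep, and an integer $\ell\ge1$. Put $R=r(H)$ and $r=r(\ell+1)$. Let $\Lambda$ be a cell, and let $w,w'$ be boundary conditions for $\Lambda$ that differ only at a frozen site $v=(k,j)$.*

1. *In all cases,*
$$\mathcal W(\mu_\Lambda^w,\mu_\Lambda^{w'})\le b_1:=H(2R+1)+cHWe^{-\gamma H}.$$
2. *If no frozen column lies within distance $r$ of $j$, then*
$$\mathcal W(\mu_\Lambda^w,\mu_\Lambda^{w'})\le b_2:=(\ell+1)(2r+1)+cHWre^{-\gamma\ell}.$$

*Proof.* We may assume that $\Lambda$ contains a site at distance one from $v$, since otherwise the laws coincide. The density of $\mu_\Lambda^{w'}$ with respect to $\mu_\Lambda^w$ is proportional to the ratio $\omega$ of the altered factors meeting $\Lambda$. This ratio lies in $[e^{-4\beta},e^{4\beta}]$ and depends only on sites at distance one from $v$.

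Let $D\subset\Lambda$ contain all such sites of $\Lambda$. For a configuration $u$ on $\Lambda\setminus D$, set $\Omega(u)=\mu_D^{(w,u)}(\omega)$. On $\Lambda\setminus D$, the density of $\mu^{w'}_\Lambda$ with respect to $\mu^w_\Lambda$ is $\Omega/\mu^w_\Lambda(\Omega)$. The two laws thus differ there by at most $e^{4\beta}\operatorname{osc}\Omega$. Coupling them maximally on $\Lambda\setminus D$ gives
$$\mathcal W(\mu_\Lambda^w,\mu_\Lambda^{w'})\le|D|+HWe^{4\beta}\operatorname{osc}\Omega. \tag{9}$$

For part 1, let $D$ be the part of $\Lambda$ in columns $[j-R,j+R]$. Lemma A.2 with $h=H$ gives $\operatorname{osc}\Omega\le ce^{-\gamma H}$.

In part 2, the site $v$ lies in a frozen row directly below or directly above $\Lambda$, with time pointing upwards. The columns of $\Lambda$ include $J=[j-r,j+r]\cap[d]$. There are three cases.

*(i) The cell has at most $\ell+1$ rows.* Let $D$ be the part of $\Lambda$ in the columns $J$. Lemma A.2 with $h=\ell+1$ gives $\operatorname{osc}\Omega\le ce^{-\gamma\ell}$.

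*(ii) The cell has at least $\ell+2$ rows and lies above $v$.* Let $D=(k,k+\ell]\times J$. Let $x$ and $z(u)$ be rows $k$ and $k+\ell+1$ of $(w,u)$. The latter lies strictly below the last row of the slab. So none of the factors involved has been deleted, even if $\mu=\nu_{n,i}$.

The quantity $Q^{x,z(u)}_{k,k+\ell}(\omega)$ is an average of $\mu_D^{w''}(\omega)$ over boundary conditions $w''$ that agree with $(w,u)$ in the columns $J$. By Lemma A.2,
$$|\Omega(u)-Q^{x,z(u)}_{k,k+\ell}(\omega)|\le ce^{-\gamma\ell}.$$
The row $x$ does not depend on $u$, and the subtracted quantity is $G(z(u))$ in the notation of Lemma B.1. Hence $\operatorname{osc}\Omega\le cre^{-\gamma\ell}$.

*(iii) The cell has at least $\ell+2$ rows and lies below $v$.* Let $D=[k-\ell,k-1]\times J$. Let $x(u)$ and $z$ be rows $k-\ell-1$ and $k$ of $(w,u)$. The last row of the slab is never frozen as a row, so again no relevant factor has been deleted. As in (ii),
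$$|\Omega(u)-Q^{x(u),z}_{k-\ell-1,k-1}(\omega)|\le ce^{-\gamma\ell}.$$
Here $z$ does not depend on $u$, and $\omega$ depends on at most three sites of row $k-1$. By (A2), $\operatorname{osc}\Omega\le ce^{-\gamma\ell}$.

In all three cases $|D|\le(\ell+1)(2r+1)$, and (9) completes the proof. ∎

*Proof of Proposition 3.2.* Take two configurations that differ only at $v=(k,j)$, and sweep both with the same offsets. If $v$ is not frozen, the two outputs have the same law. If it is frozen, the outputs can be coupled to agree everywhere except at $v$ and in the cells adjacent to $v$.

With probability at most $(2r+1)/W$, a frozen column lies within distance $r$ of $j$. At most four cells are then affected, and part 1 of Lemma B.2 applies.

Outside this event, $v$ is frozen only if its row is frozen, which has probability at most $1/H$. At most two cells are then affected, and part 2 applies.

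Consequently $L(\mathsf K\varphi)\le\tau L(\varphi)$, where
$$\tau=\frac{2r+1}{W}(1+4b_1)+\frac1H(1+2b_2). \tag{10}$$

For $H\ge2$, choose $W=H^2R$ and $\ell=\lceil\gamma^{-1}\log(HW)\rceil$. By (5), $R$ is at most polynomial in $H$. Hence $\ell\le c\log H$, and a second use of (5) gives $r\le c(\log H)^{2+16\beta/\gamma}$. Moreover $b_1\le cHR$ and $b_2\le c\ell r$. It follows that
$$\tau\le\frac{c\,\ell r}{H}\le\frac{c\,(\log H)^{3+16\beta/\gamma}}{H}.$$
We fix $H$ large enough that $\tau\le1/4$. ∎

## C Proofs of Theorem 3.1 and Proposition 4.1

*Proof of Theorem 3.1.* Assume (A2). Let $Q$ be a slab law and $Q'=Q(\,\cdot\mid X_A=w)$. We may suppose that $\mathrm{dist}(A,B)\ge1$. Let $\mathsf K_A$ be the sweep that leaves unchanged every cell meeting $A$. It preserves $Q'$.

Let $\varphi$ take values in $[0,1]$ and depend only on $B$. Put $t=\lceil\mathrm{dist}(A,B)/W\rceil-1$. For $i<t$, the function $\mathsf K^i\varphi$ depends only on sites within distance $iW$ of $B$. Every cell containing such a site lies within distance $(i+1)W<\mathrm{dist}(A,B)$ of $B$, and so does not meet $A$. By induction, $\mathsf K_A^t\varphi=\mathsf K^t\varphi$. By (4),
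$$|Q'(\varphi)-Q(\varphi)|=|Q'(\mathsf K^t\varphi)-Q(\mathsf K^t\varphi)|\le|B|(2Wt+1)^2\,2^{-t}.$$
This gives (3) with $\kappa=(\log2)/(2W)$.

Conversely, assume (3), and let $B=[k,n]\times J$. Suppose that $k\ge m+2$. By the Markov property in time, the law of $X_B$ under $Q^{x',z}_{m,n}$ is a mixture over $w$ of its laws under $Q^{x,z}_{m,n}(\,\cdot\mid X_{m+1}=w)$. Applying (3) with $A$ equal to row $m+1$ gives
$$\|Q^{x,z}_{m,n}-Q^{x',z}_{m,n}\|_B\le C'|B|e^{-\kappa(k-m-1)}.$$
For $k=m+1$ the left side is at most one. Thus (A2) holds with $\gamma=\kappa$ and $C=e^\kappa\max(C',1)$. ∎

*Proof of Proposition 4.1.* Keep the values of $H$ and $W$ chosen in Appendix B for the original model. At most $4HW$ factors meet a cell. The perturbation therefore changes each conditional law of a cell by at most $1-e^{-8\varepsilon HW}\le8\varepsilon HW$ in total variation.

The bounds $b_1$ and $b_2$ of Lemma B.2 thus increase by at most $16\varepsilon H^2W^2$. The right side of (10) was at most $1/4$, so it remains at most $1/2$ for a sufficiently small $\varepsilon$ that depends only on $(\beta,C,\gamma)$.

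The perturbed model therefore satisfies (4). The first half of the proof of Theorem 3.1 uses (A2) only through (4), so the perturbed model satisfies (3). The second half then gives (A2). ∎
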